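\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=1.1in,bottom=1.1in,left=1.2in,right=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SU}{\mathbb{S}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\te}{\tilde{\bm{e}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\lba}{\lambda^{(a)}_n}
\newcommand{\lbb}{\lambda^{(b)}_n}
\newcommand{\Ka}{K^{(a)}}
\newcommand{\Kb}{K^{(b)}}
\newcommand{\hcR}{\hat{\mathcal{R}}_n}
\newcommand{\fker}{f_m^{\mathrm{ker}}}
\DeclareMathOperator{\tr}{tr}

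\title{A Short Proof that Over-parametrized Two-layer Neural Networks Follow the Random Feature Model Under Gradient Descent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the main result of E, Ma and Wu on wide two-layer ReLU networks with both layers trained: the training loss decays exponentially for arbitrary labels, and the network stays close to the random feature model at all times and all inputs. Convergence is derived from a conservation law and Markov's inequality. The comparison of the two models is reduced to one energy inequality and a bound on sums with random signs. The constants are explicit, the logarithmic factor in the width condition is removed, and the comparison is shown to hold for every scale of the initialization.
\end{abstract}

\section{Introduction}
Two basic questions about the training of a neural network are whether gradient descent (GD) fits the data, and which function it selects when it does. For very wide two-layer ReLU networks, E, Ma and Wu \cite{emw} gave an answer to both. Their main result has two parts. By their Theorem~3.2, the empirical risk decays exponentially, whatever the labels and the size of the initial output weights. By their Theorem~3.3, the whole trajectory is uniformly close to that of the random feature model, in which the hidden layer is frozen. The second part is the basis of their conclusion that such networks inherit the limitations of a kernel method.

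In this paper we give a simpler proof of both parts (Theorems~\ref{thm:opt} and~\ref{thm:rf}). The original argument bounds the initial risk by Rademacher complexity and treats the Gram matrices entry by entry. It then solves coupled inequalities for the motion of the two layers, with separate estimates for small and large initializations. Finally it compares the models through time-dependent kernels at the test point and Duhamel's formula. Three observations make these steps unnecessary.

First, a conservation law determines the size of each output weight from its hidden weight, so only one layer has to be confined. Second, if the radius of confinement is chosen in advance, a single perturbation bound for the Gram matrix serves both theorems and all initialization scales. Second moments suffice to verify its hypothesis. Third, the time integral of the difference of the two residuals solves a forced linear equation, and the energy of that equation controls the difference of the two functions at every input.

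The last observation also closes a gap. As written, the original comparison argument loses one more power of the smallest kernel eigenvalue than its statement allows (Remark~\ref{rem:gap}). We obtain the bound as it was stated. The only concentration result we quote beyond Markov's inequality is the bounded differences inequality.

\subsection{Related work}
Du et al.\ \cite{du} proved exponential convergence for wide ReLU networks by a continuation argument: the loss decays while the weights are near their initial values, and the decay keeps them there. We keep this scheme. We also use the observation of \cite{li,du} that only neurons starting near an activation boundary can cross it. Concentration for the number of such neurons was used in \cite{song}. The conservation law is due to Du, Hu and Lee \cite{balance}. Treating an empirical kernel operator as an average in a Hilbert space is standard; see \cite{rosasco}. Convergence for general scalings of the two layers was studied in \cite{luo}, along the lines of \cite{emw}.

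The simplest convergence proof for ReLU networks that we know is Nguyen's \cite{nguyen}. It avoids activation patterns by discarding the hidden layer's part of the Gram matrix. In the notation below, it requires $\beta^2\lesssim\lba$ and does not give the term $\beta^2\lbb$ in the rate. It also does not describe the function away from the training data.

Following \cite{jacot}, many works compare a network with its linearization in all the parameters. The general theorems in \cite{chizat,lee,bmr} assume a Lipschitz Jacobian, which excludes ReLU. Versions for ReLU, such as \cite{arora,lai}, also control the change of the tangent kernel at test inputs. Either route would need a second comparison to pass from the linearization to the random feature model. Our energy inequality does both at once, and activation patterns enter only at the training inputs. Energy inequalities are classical, but we have not seen this one, or its combination with the random signs of the output weights, used for this problem.

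\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order. The uniform distribution on the unit sphere $\SU^{d-1}$ is $\pi_0$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\subsection{Problem setup}
Fix data $(\bx_i,y_i)_{i=1}^n$ with $\bx_i\in\SU^{d-1}$ and $|y_i|\le1$. With $\sigma(z)=\max(z,0)$ and $\Theta=(a_k,\bb_k)_{k=1}^m$, the network and its empirical risk are
\[
f_m(\bx;\Theta)=\sum_{k=1}^m a_k\sigma(\bb_k^T\bx),\qquad
\hcR(\Theta)=\frac1{2n}\sum_{i=1}^n\big(f_m(\bx_i;\Theta)-y_i\big)^2 .
\]
Let $\phi(\bb)\in\RR^n$ have entries $\sigma(\bb^T\bx_i)/\sqrt n$, and let $\psi(\bb)\in\RR^{n\times d}$ have rows $\sigma'(\bb^T\bx_i)\bx_i^T/\sqrt n$. Then
\begin{equation}\label{eq:features}
\phi(\bb)=\psi(\bb)\bb,\qquad \|\psi(\bb)\|_F\le1,\qquad \|\phi(\bb)-\phi(\bb')\|\le\|\bb-\bb'\|.
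\end{equation}
Put $\phi_k=\phi(\bb_k)$, $\psi_k=\psi(\bb_k)$ and $\by=(y_i/\sqrt n)_{i=1}^n$, so that $\|\by\|\le1$. The normalized residual $\be=\sum_k a_k\phi_k-\by$ satisfies $\hcR=\frac12\|\be\|^2$.

\paragraph*{Gradient descent}
The GD dynamics $\dot\Theta_t=-\nabla\hcR(\Theta_t)$ reads
\begin{equation}\label{eq:gd}
\dot a_k=-\phi_k^T\be,\qquad \dot\bb_k=-a_k\psi_k^T\be .
\end{equation}
A solution is a locally absolutely continuous curve satisfying \eqref{eq:gd} for almost every $t$, where each occurrence of $\sigma'(0)$ may take any value in $[0,1]$. Our results hold for all solutions simultaneously. The chain rule $\frac{d}{dt}\sigma(z)=\sigma'(z)\dot z$ is valid almost everywhere for any such choice, because an absolutely continuous function $z$ has $\dot z=0$ almost everywhere on $\{z=0\}$.

\paragraph*{Initialization}
All initial weights are independent. Each $\bb_k(0)$ has law $\pi_0$, and $a_k(0)=\pm\beta$ with equal probabilities. The scale $\beta\ge0$ is arbitrary and may depend on $m$.

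\subsection{Assumption on the data}
The kernel matrices of the two layers are
\[
\Ka=\EE_{\bb\sim\pi_0}\big[\phi(\bb)\phi(\bb)^T\big],\qquad
\Kb=\EE_{\bb\sim\pi_0}\big[\psi(\bb)\psi(\bb)^T\big].
\]
Our standing assumption is that of \cite{emw}.
\begin{assumption}
The smallest eigenvalues $\lba$ of $\Ka$ and $\lbb$ of $\Kb$ are positive. We set $\lambda_n=\min\{\lba,\lbb\}$.
\end{assumption}
By symmetry, $\tr\Ka=\EE\|\phi(\bb)\|^2=1/(2d)$. In particular $\lambda_n\le\lba\le1/(2d)$.

\subsection{The random feature model}
The reference model \cite{rahimi} starts from the same weights and trains only the output layer:
\begin{equation}\label{eq:rf}
\fker(\bx,t)=\sum_{k=1}^m\tilde a_k(t)\sigma(\bb_k(0)^T\bx),\qquad
\dot{\tilde a}_k=-\phi_k(0)^T\te,\qquad \tilde a_k(0)=a_k(0).
\end{equation}
Here $\te=\sum_k\tilde a_k\phi_k(0)-\by$ is its residual.

\section{Analysis of the over-parametrized case}
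By \eqref{eq:gd} and the chain rule,
\begin{equation}\label{eq:res}
\dot\be=-mG_t\be,\qquad G_t=\frac1m\sum_{k=1}^m\big(\phi_k\phi_k^T+a_k^2\psi_k\psi_k^T\big).
\end{equation}
At time zero we have $G_0=A+N$, where
\[
A=\frac1m\sum_{k=1}^m\phi_k(0)\phi_k(0)^T,\qquad N=\frac{\beta^2}m\sum_{k=1}^m\psi_k(0)\psi_k(0)^T .
\]

Throughout this section we fix $\delta\in(0,1)$ and assume
\begin{equation}\label{eq:width}
m\ge 2^{15}\,\lambda_n^{-4}n^2\delta^{-1}.
\end{equation}
We use a rate $\Lambda$, a scale $\gamma$ for the output weights, and a radius $r$ for the hidden weights:
\[
\Lambda=\lba+\beta^2\lbb,\qquad \gamma^2=\beta^2+\frac{2d}{m},\qquad
r=\frac{\lambda_n\min\{1,\gamma^2\}}{32\,n\sqrt d}.
\]
Since $2d\le1/\lambda_n\le\sqrt m$, we have
\begin{equation}\label{eq:scales}
\gamma^2\le\beta^2+\frac1{\sqrt m},\qquad \Lambda\ge\lambda_n(1+\beta^2)\ge\lambda_n\max\{1,\gamma^2\}.
\end{equation}

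\subsection{Estimates at the initialization}
Let $S$ be the set of indices $k$ such that $|\bb_k(0)^T\bx_i|\le r$ for some $i$.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
A\succeq\frac34\lba I,\qquad G_0\succeq\frac34\Lambda I,\qquad
\frac{|S|}m\le\frac{\lambda_n}{16},\qquad \|\be(0)\|^2\le\frac{2m\gamma^2}{d\delta}.
\end{equation}
\end{lemma}
\begin{proof}
An average of $m$ i.i.d.\ random vectors of norm at most $1$ has mean squared distance at most $1/m$ from its expectation. By Markov's inequality, the distance is at most $2/\sqrt{m\delta}\le\lambda_n/32$, except with probability $\delta/4$. Apply this to the averages of $\phi_k(0)\phi_k(0)^T$ and of $\psi_k(0)\psi_k(0)^T$, in the Frobenius norm, and to the average of $\mathbf 1_{k\in S}$. The first three claims follow, because\footnote{We use $\pi_0\{\bb:|\bb^T\bx|\le r\}\le\sqrt d\,r$ for $\|\bx\|=1$ and $r<1$. For $d\ge3$ the density of $\bb^T\bx$ is largest at $0$, where it equals $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$. For $d=2$ the probability is $\frac2\pi\arcsin r\le r$, and for $d=1$ it is $0$.}
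$\PP\{k\in S\}\le n\sqrt d\,r\le\lambda_n/32$.

Since the $a_k(0)$ are independent and centered,
\[
\EE\|\be(0)\|^2=\|\by\|^2+\frac{m\beta^2}{2d}\le\frac{m\gamma^2}{2d}.
\]
By Markov's inequality, the last claim also fails with probability at most $\delta/4$.
\end{proof}

\subsection{The Gram matrix near the initialization}
From \eqref{eq:features} and \eqref{eq:gd} we get $\bb_k^T\dot\bb_k=-a_k\phi_k^T\be=a_k\dot a_k$. Integration gives the conservation law of \cite{balance}:
\begin{equation}\label{eq:cons}
a_k(t)^2-\beta^2=\|\bb_k(t)\|^2-1 .
\end{equation}

\begin{lemma}\label{lem:near}
Assume \eqref{eq:good}. At any time $t$ with $\max_k\|\bb_k(t)-\bb_k(0)\|\le r$, we have
\begin{equation}\label{eq:near}
\max_k a_k(t)^2\le2\gamma^2,\qquad \|G_t-G_0\|\le\frac14\lambda_n\gamma^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:cons}, $|a_k(t)^2-\beta^2|\le3r\le\gamma^2$, which gives the first bound. By \eqref{eq:features}, the matrix $\phi_k\phi_k^T$ has changed by at most $(2+r)r\le3r$ in norm. The matrix $\psi_k\psi_k^T$ always lies between $0$ and $I$, and it has not changed unless $k\in S$. Hence
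\[
\|G_t-G_0\|\le3r+3r+\beta^2\frac{|S|}m\le\Big(\frac6{32}+\frac1{16}\Big)\lambda_n\gamma^2=\frac14\lambda_n\gamma^2.\qedhere
\]
\end{proof}

\subsection{Global convergence}
\begin{theorem}\label{thm:opt}
Let $\beta\ge0$, $\delta\in(0,1)$ and $m\ge2^{15}\lambda_n^{-4}n^2\delta^{-1}$. With probability at least $1-\delta$,
\[
\hcR(\Theta_t)\le e^{-m(\lba+\beta^2\lbb)t}\,\hcR(\Theta_0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
Assume \eqref{eq:good}, and let $t_0\in(0,\infty]$ be the first time at which some $\|\bb_k(t)-\bb_k(0)\|$ equals $r$. For $t<t_0$, Lemma~\ref{lem:near} and \eqref{eq:scales} give $G_t\succeq\frac12\Lambda I$. So by \eqref{eq:res},
\begin{equation}\label{eq:decay}
\|\be(t)\|\le e^{-m\Lambda t/2}\|\be(0)\|.
\end{equation}
On the same interval $\|\dot\bb_k\|\le\sqrt2\gamma\|\be\|$. Integrating, and using \eqref{eq:good}, \eqref{eq:scales} and \eqref{eq:width} in turn, we find
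\[
\|\bb_k(t)-\bb_k(0)\|\le\frac{2\sqrt2\,\gamma\|\be(0)\|}{m\Lambda}
\le\frac{4\gamma^2}{\Lambda\sqrt{md\delta}}
\le\frac{4\min\{1,\gamma^2\}}{\lambda_n\sqrt{md\delta}}
\le\frac r{\sqrt2}.
\]
By continuity $t_0=\infty$. Thus \eqref{eq:near} and \eqref{eq:decay} hold for all $t$, and squaring \eqref{eq:decay} proves the theorem.
\end{proof}

\begin{remark}
This is Theorem~3.2 of \cite{emw}, with the same rate and probability. The width assumed there is $m\gtrsim\lambda_n^{-4}n^2\delta^{-1}\ln(n^2/\delta)$, so \eqref{eq:width} saves the logarithm.\footnote{The logarithm is at least $\ln2$ unless $n=1$ and $\delta>1/2$. In that degenerate case we read it, as usual, as bounded below by a constant. No convention is needed for Theorem~3.3 of \cite{emw}, which has content only for $\delta<1/6$.} The dimension does not appear because the factor $\sqrt d$ in the probability of starting near a boundary cancels against the factor $1/\sqrt d$ in the initial residual.
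\end{remark}

\subsection{Comparison of the whole trajectories}
\begin{theorem}\label{thm:rf}
Let $\beta\ge0$, $\delta\in(0,1)$ and $m\ge2^{15}\lambda_n^{-4}n^2\delta^{-1}$, and put $c(\delta)=1+\sqrt{\ln(1/\delta)}$. With probability at least $1-3\delta$,
\[
\sup_{t\ge0}\ \sup_{\bx\in\SU^{d-1}}\big|f_m(\bx;\Theta_t)-\fker(\bx,t)\big|
\le\frac{20\,c(\delta)}{\lba}\Big(\frac1{\sqrt m}+\beta+\sqrt m\beta^3\Big).
\]
\end{theorem}

\begin{remark}
This contains Theorem~3.3 of \cite{emw}, which assumes $\beta\le1$ and the larger width above, has $c^2(\delta)$ in place of $c(\delta)$, and holds with probability $1-6\delta$.
\end{remark}

\subsubsection*{Proof of Theorem~\ref{thm:rf}}
Assume \eqref{eq:good} and put $\mu=\lba/2$. Then $G_0\succeq A\succeq\mu I$ and $\|N\|_F\le\beta^2$. The claim is uniform in $t$, so we may rescale time and divide the velocities in \eqref{eq:gd} and \eqref{eq:rf} by $m$. In the new time, $\dot\be=-G_t\be$ and $\te(t)=e^{-tA}\be(0)$. Define
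\[
\bu(t)=\int_0^t(\be-\te)\,ds,\qquad L=\int_0^\infty\|\be\|\,ds .
\]
By \eqref{eq:decay}, $L\le\|\be(0)\|/\mu$.

\paragraph*{Reduction to an energy.}
Integrating the equations of motion gives $m\|\bb_k(t)-\bb_k(0)\|\le\sqrt2\gamma L$ and
\[
m\,|a_k(t)-\tilde a_k(t)|=\Big|\phi_k(0)^T\bu(t)+\int_0^t\big(\phi_k(s)-\phi_k(0)\big)^T\be(s)\,ds\Big|\le|\phi_k(0)^T\bu(t)|+rL .
\]
We have $r\le\gamma^2$, and $\frac1m\sum_k|\phi_k(0)^T\bu|\le(\bu^TA\bu)^{1/2}$ by the Cauchy--Schwarz inequality. So for every unit vector $\bx$,
\begin{align}
\big|f_m(\bx;\Theta_t)-\fker(\bx,t)\big|
&\le\sum_{k=1}^m\Big(|a_k(t)|\,\|\bb_k(t)-\bb_k(0)\|+|a_k(t)-\tilde a_k(t)|\Big)\notag\\
&\le3\gamma^2L+\sqrt{W(t)},\qquad\text{where } W=\bu^TG_0\bu.\label{eq:reduce}
\end{align}

\paragraph*{The energy inequality.}
The two residuals agree at time zero. Integrating their equations therefore gives
\[
\dot\bu=\be-\te=-G_0\bu-\bw,\qquad
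\bw(t)=\int_0^t(G_s-G_0)\be\,ds+\int_0^tN\te\,ds .
\]
It follows that
\[
\dot W=-2\|G_0\bu\|^2-2\bw^TG_0\bu\le-\|G_0\bu\|^2+\|\bw\|^2\le-\mu W+\|\bw\|^2 .
\]
Since $W(0)=0$, we get $W\le\sup_t\|\bw(t)\|^2/\mu$. To bound $\bw$, define a Euclidean seminorm on $\RR^n$ by
\[
\|\bv\|_*^2=\int_0^\infty e^{\mu s}\,\|Ne^{-sA}\bv\|^2\,ds .
\]
The first integral in $\bw$ has norm at most $\lambda_n\gamma^2L/4\le\sqrt\mu\,\gamma^2L$, by \eqref{eq:near}. The second has norm at most $\|\be(0)\|_*/\sqrt\mu$, by the Cauchy--Schwarz inequality. Hence $\sqrt W\le\gamma^2L+\|\be(0)\|_*/\mu$, and \eqref{eq:reduce} becomes
\begin{equation}\label{eq:det}
\sup_{t,\bx}\big|f_m(\bx;\Theta_t)-\fker(\bx,t)\big|\le\frac{4\gamma^2\|\be(0)\|+\|\be(0)\|_*}{\mu}.
\end{equation}

\paragraph*{The random signs.}
It remains to estimate $\be(0)=\sum_ka_k(0)\phi_k(0)-\by$ in the two seminorms. Condition on initial hidden weights for which $A\succeq\mu I$. This fixes $A$, $N$ and $\|\cdot\|_*$, while the signs of the $a_k(0)$ remain independent and uniform. We have $\sum_k\|\phi_k(0)\|^2\le m$ and $\|\by\|_*^2\le\beta^4/\mu$. Moreover, since $A(2A-\mu I)^{-1}\preceq I$,
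\begin{equation}\label{eq:trace}
\sum_{k=1}^m\|\phi_k(0)\|_*^2=m\int_0^\infty e^{\mu s}\tr\big(NAe^{-2sA}N\big)\,ds
=m\tr\big(NA(2A-\mu I)^{-1}N\big)\le m\beta^4 .
\end{equation}

The bounded differences inequality \cite{mcdiarmid} concerns a function $F$ of independent variables that changes by at most $c_k$ when only the $k$th variable changes. It states that $F\le\EE F+(\frac12\ln(1/\delta)\sum_kc_k^2)^{1/2}$ with probability at least $1-\delta$. For fixed vectors $\bv_k$ and any Euclidean seminorm $|\cdot|$, take $F=|\sum_ka_k(0)\bv_k|$. Then $c_k=2\beta|\bv_k|$ is admissible and $\EE F^2=\beta^2\sum_k|\bv_k|^2$. So $F\le\sqrt2\,c(\delta)\beta(\sum_k|\bv_k|^2)^{1/2}$ with probability at least $1-\delta$. Applying this to both seminorms, we obtain
\begin{equation}\label{eq:signs}
\|\be(0)\|\le1+\sqrt2\,c(\delta)\sqrt m\beta,\qquad
\|\be(0)\|_*\le\frac{\beta^2}{\sqrt\mu}+\sqrt2\,c(\delta)\sqrt m\beta^3,
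\end{equation}
except with conditional probability $2\delta$. Thus \eqref{eq:good} and \eqref{eq:signs} hold together with probability at least $1-3\delta$.

Finally, $m\ge\mu^{-2}$ gives $\beta^2\le\beta^2/\sqrt\mu\le m^{1/4}\beta^2\le\frac12(\beta+\sqrt m\beta^3)$. Together with $\gamma^2\le\beta^2+1/\sqrt m$, this bounds the numerator in \eqref{eq:det} by
\[
\frac4{\sqrt m}+\Big(\frac52+5\sqrt2\,c(\delta)\Big)\big(\beta+\sqrt m\beta^3\big)
\le10\,c(\delta)\Big(\frac1{\sqrt m}+\beta+\sqrt m\beta^3\Big).
\]
Since $\mu=\lba/2$, the theorem follows.\qed

\begin{remark}\label{rem:gap}
In the arXiv version of \cite{emw}, the estimate of the term $J_2$ drops the factor $(m/\lba)\int_0^te^{-m\lba s/4}ds$. For large $t$ this factor is of order $(\lba)^{-2}$, and only one power reappears in the final bound. Our energy inequality with the trivial estimate $\|\be(0)\|_*\le\beta^2\|\be(0)\|/\sqrt\mu$ would give $(\lba)^{-3/2}$. The trace computation \eqref{eq:trace} recovers the remaining half power.
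\end{remark}

\begin{remark}
Inserting \eqref{eq:signs} directly into \eqref{eq:det} gives the sharper bound
\[
\sup_{t,\bx}\big|f_m(\bx;\Theta_t)-\fker(\bx,t)\big|\lesssim
\frac{c(\delta)}{\lba}\Big[\Big(\beta^2+\frac dm\Big)(1+\sqrt m\beta)+\beta^2\big(\lba\big)^{-1/2}\Big].
\]
For fixed data and $\beta=1/\sqrt m$, this is $O(1/m)$. The rate stated in \cite{emw} for this case is $O(1/\sqrt m)$.
\end{remark}

\section{Conclusion}
Both parts of the result of \cite{emw} rest on one estimate, $\|G_t-G_0\|\le\lambda_n\gamma^2/4$. It keeps the Gram matrix positive definite, which gives convergence. Through the energy inequality it also gives \eqref{eq:det}, which bounds the distance between the two models, for all times and inputs, in terms of the initial residual alone.

The argument uses the homogeneity of ReLU and continuous time, since \eqref{eq:cons} is only approximate for a positive step size. We have not tried to optimize the width, and we have not revisited the separate early-stopping estimates of \cite{emw} for general widths.

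\end{document}
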